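\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathbb{S}^p_{++}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ind}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\plug}{\mathrm{PI}}
\newcommand{\db}{\mathrm{DB}}
\DeclareMathOperator{\tr}{tr}
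\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax rates for learning optimal propensity scores\\ in batch adaptive experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-batch experiment on $N$ subjects for estimating a treatment effect that is linear in the covariates. The second batch propensity score is learned so as to maximize a scalar function of the pooled information matrix. Li and Owen (2023) obtained the root mean square rate $N^{-1/4}$ for $A$- and $D$-optimality, and asked whether it extends to $E$-optimality, $c$-optimality and other criteria. We answer this for every positive, concave, monotone and homogeneous criterion. We assume bounded covariates with a bounded density, a convex propensity class with a bounded entropy integral, and nuisance functions estimable at rate $N^{-1/4}$. In the worst case over such problems, the minimax rate is $N^{-k/(4k+8)}$, where $k$ is the smallest rank of a supergradient of the criterion that annihilates some regression vector. It is $N^{-1/4}$ when there is no such supergradient. For $E$- and $c$-optimality the rate is $N^{-1/12}$. Li and Owen's plug-in algorithm attains the minimax rate for smooth criteria. For $E$-optimality its worst case is $N^{-1/16}$, and debiasing closes the gap. Slow rates also occur in simple problems. With one uniform covariate and three unknown variance parameters, the minimax rate for the $E$-optimal propensity is $N^{-1/8}$ over monotone propensities and $N^{-3/16}$ over Lipschitz ones.
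\end{abstract}

\section{Introduction}\label{sec:intro}

When an experiment is run in batches, the outcomes of the first batch reveal how noisy each arm is, and the investigator can allocate the remaining treatments accordingly. With covariates, the object to be chosen is a function, the propensity score of the next batch. \citet{liowen2023} show how to learn this function from a flexible class by concave maximization. They also show that a pooled estimator then attains the precision for which the experiment was designed. The two halves of their analysis are joined by one requirement: the learned propensity must approach its target at rate $O_p(N^{-1/4})$ in root mean square (RMS).

For a vector of treatment effect coefficients, the target depends on how the information matrix is reduced to a scalar. Li and Owen verify the rate for a family of smooth criteria that includes $A$- and $D$-optimality. Two standard criteria fall outside this family. One is $c$-optimality, which an investigator would use to estimate a single effect modifier as precisely as possible. The other is $E$-optimality, which controls the least precisely estimated linear combination. In their Section 5.1, Li and Owen pose the problem of whether other techniques would give the rate $N^{-1/4}$ for these and further criteria.

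We show that the rate fails for both criteria, whatever procedure is used, and we determine what replaces it. We work with two batches and the basis $\psi(x)=(1,x^\top)^\top$, for bounded covariates with a bounded density. Section~\ref{sec:setup} gives the assumptions and assigns a rank $k$ to each positive, concave, monotone and homogeneous criterion. A supergradient $H$ of the criterion gives a subject with covariates $x$ the weight $\psi(x)^\top H\psi(x)$. The rank is the smallest codimension of a set on which such a weight can vanish. Near that set the propensity has almost no effect on the criterion, so a small change in the variance functions can move the optimum a long way.

Section~\ref{sec:stability} quantifies this. If the variance functions change by $\alpha$ in RMS, the optimal propensity moves by $O(\alpha^{k/(k+2)})$ for a smooth criterion. It moves by $O(\alpha^{1/4})$ for every criterion, smooth or not, in every covariate dimension. Neither exponent can be improved.

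Section~\ref{sec:minimax} contains our main result. In the worst case over propensity classes with a bounded entropy integral and nuisance functions estimable at rate $N^{-1/4}$, the minimax rate is $N^{-k/(4k+8)}$, with no logarithmic gap. The lower bound holds even if both potential outcomes are observed. With an arbitrarily slowly vanishing extra factor, it also holds along a subsequence at a fixed distribution. Table~\ref{table:rates} lists the consequences for common criteria.

The propensity classes in that lower bound are built for the purpose. Section~\ref{sec:natural} therefore turns to the monotone and Lipschitz classes that Li and Owen propose. In a three-parameter Gaussian model with one uniform covariate and half of the subjects treated, the minimax rates for the $E$-optimal propensity are $N^{-1/8}$ and $N^{-3/16}$. The $A$- and $D$-optimal propensities in the same model can be learned at rate $N^{-1/2}$.

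\begin{table}[t]
\centering
\caption{Worst-case RMS rates under Assumptions~\ref{as:problem} and~\ref{as:learn}. The upper bounds in the first row are due to \citet{liowen2023}. The rate $N^{-1/16}$ is an upper bound in every dimension and is shown to be attained with one covariate.}
\label{table:rates}
\medskip
\begin{tabular}{lccc}
\toprule
Criterion & Rank $k$ & Minimax rate & Plug-in rule\\
\midrule
$A$, $D$ & $\infty$ & $N^{-1/4}$ & $N^{-1/4}$\\
$D$ for $j<p$ of the $p$ coefficients & $j$ & $N^{-j/(4j+8)}$ & $N^{-j/(4j+8)}$\\
$c$ & $1$ & $N^{-1/12}$ & $N^{-1/12}$\\
$E$ & $1$ & $N^{-1/12}$ & $N^{-1/16}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The closest work is \citet{liowen2023}, whose design problem we adopt. It builds on \citet{hahn2011}, who designed a second batch for the average treatment effect with discrete covariates. \citet{tabord2023} learns a stratification for the same estimand. Lower bounds for adaptive Neyman allocation appear in \citet{zhao2023} and \citet{lisimchizhao2024}. More recently, \citet{lisimchi2026} gave batched designs for general smooth estimands, treating vector targets through total squared error. For linear functionals of the outcome means they find, up to logarithms, the minimax rate at which the efficiency bound is approached. These lower bounds concern the excess variance of the final estimator. Ours concern the distance to the optimal propensity. We know of no earlier rate, upper or lower, for that distance under $E$- or $c$-optimality in this problem.

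Several of our tools are classical. Information functions, and the use of a supergradient to certify optimality, come from the equivalence theory of \citet{kiefer1974} and \citet{pukelsheim2006}. Deriving the stability of an optimizer from a growth condition is standard \citep{bonnans2000}. Our passage from a weighted to an unweighted norm is the margin argument of \citet{mammen1999}. Combined directly, these give only the exponent $1/6$ for $E$-optimality. The sharp exponent $1/4$ needs an inequality for two supergradients at once (Lemma~\ref{lem:det}). Our debiased objective applies the orthogonalization of \citet{chernozhukov2018}, as used for learning by \citet{athey2021} and \citet{foster2023}. The lower bounds use a Varshamov--Gilbert code and reductions to testing \citep{tsybakov2009}. Hiding a bit by labeling the codewords at random is the idea behind the leftover hash lemma \citep{ill1989}.

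\section{Setup and notation}\label{sec:setup}

The vectors $(X_i,Y_i(0),Y_i(1))$, $i=1,\dots,N$, are i.i.d., and $X_i\in\R^d$ has distribution $P$. A subject who receives treatment $Z\in\{0,1\}$ has observed outcome $Y=Y(Z)$. For $z=0,1$ let
\[
m_z(x)=\E[Y(z)\mid X=x]\quad\text{and}\quad v_z(x)=\Var(Y(z)\mid X=x),
\]
and write $m=(m_0,m_1)$ and $v=(v_0,v_1)$. The treatment effect is $m_1(x)-m_0(x)=\psi(x)^\top\theta$, where $\psi(x)=(1,x^\top)^\top\in\R^p$ and $p=d+1\geq2$. For functions, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2(P)$ and $L^\infty(P)$, and $Pf=\int f\,\mathrm{d}P$. For symmetric matrices, $\ip AB=\tr(AB)$ and $\|A\|^2=\ip AA$. The positive definite $p\times p$ matrices are denoted by $\PD$.

The second batch contains $\lfloor\kappa N\rfloor$ subjects, for a known $\kappa\in(0,1)$. A propensity score is a measurable function with values in $[0,1]$. The first batch is randomized with a known propensity $e_1$. If the second uses $e$, the mixture propensity is $\bar e=(1-\kappa)e_1+\kappa e$. By Corollary 3.2 of \citet{liowen2023}, the inverse asymptotic covariance of the oracle pooled estimator of $\theta$ is
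\begin{equation}\label{eq:M}
M(e;v)=\E\bigl[g(\bar e(X),v(X))\,\psi(X)\psi(X)^\top\bigr],\qquad
g(a,v)=\Bigl(\frac{v_1}{a}+\frac{v_0}{1-a}\Bigr)^{-1}.
\end{equation}
The investigator chooses $e$ from $\cf=\{e\in\ce: m_L\leq Pe\leq m_H\}$, where $\ce$ is a base class of propensities and $0\leq m_L\leq m_H\leq1$ are budget constraints.

\begin{assumption}[Design problem]\label{as:problem}
For a constant $C_0\geq2$:
\begin{enumerate}[label=(\alph*)]
\item $\|X\|\leq C_0$, and $P$ has a Lebesgue density bounded by $C_0$.
\item $v_0$ and $v_1$ take values in $[1/C_0,C_0]$, and $e_1$ takes values in $[1/C_0,1-1/C_0]$.
\item $\ce$ is convex and closed in $L^2(P)$. It contains functions $e_L$ and $e_H$ with $Pe_L\geq m_L+1/C_0$ and $Pe_H\leq m_H-1/C_0$.
\end{enumerate}
\end{assumption}

By (c) and convexity, $\cf$ is nonempty. The next assumption is needed only for learning.

\begin{assumption}[Complexity and nuisance rates]\label{as:learn}
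With the same $C_0$:
\begin{enumerate}[label=(\alph*)]
\item The covering numbers of $\ce$ satisfy $\int_0^1\sqrt{\log\mathcal N(t,\ce,L^2(Q))}\,\mathrm{d}t\leq C_0$ for every finitely supported distribution $Q$.
\item $\E[Y(z)^4\mid X]\leq C_0$ for $z=0,1$.
\item The first half of batch 1 provides estimates with $|\hat m_z|\leq C_0$, $\hat v_z\in[1/C_0,C_0]$ and
$\E\|\hat m-m\|_2^2+\E\|\hat v-v\|_2^2\leq C_0N^{-1/2}$.
\end{enumerate}
\end{assumption}

A \emph{regular model} consists of known $(e_1,\ce,m_L,m_H)$ and a set of distributions for $(X,Y(0),Y(1))$, all satisfying both assumptions with the same $C_0$ and the same estimators $(\hat m,\hat v)$. Apart from their condition on the criterion, a regular model meets every hypothesis of Theorem 5.1 of \citet{liowen2023}. We have made their constants uniform, and added the bounded density, the fourth moment and a rate for $\hat m$. Their estimation result (Corollary 4.2) asks for a faster rate for $\hat m_0$.

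Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $C_0$, $d$, $\kappa$, the criterion and, in Section~\ref{sec:natural}, a smoothness index. We take $N$ large enough that all subsamples are nonempty. Suprema over $\ce$ and near-maximizers are assumed measurable.

\subsection{Information functions and their rank}

Following \citet{pukelsheim2006}, an \emph{information function} is a map $\Phi:\PD\to(0,\infty)$ that is concave, nondecreasing in the semidefinite order, and homogeneous, meaning $\Phi(tM)=t\Phi(M)$ for $t>0$. We call $\Phi$ \emph{smooth} if it has a locally Lipschitz gradient. The target of the design is
\begin{equation}\label{eq:estar}
e^*=e^*(v)=\argmax_{e\in\cf}\Phi(M(e;v)).
\end{equation}
A strictly increasing transformation of $\Phi$ does not change $e^*$, so criteria such as $\log\det M$ and $-\tr M^{-1}$ are covered. By homogeneity and monotonicity, the supergradients of $\Phi$ at $M$ form the nonempty set
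\begin{equation}\label{eq:super}
\partial\Phi(M)=\bigl\{H\succeq0:\ \ip HM=\Phi(M)\ \text{and}\ \ip HA\geq\Phi(A)\text{ for all }A\in\PD\bigr\}.
\end{equation}
Put $w_H(x)=\psi(x)^\top H\psi(x)$, so that $\ip H{M(e;v)}=P[w_H\,g(\bar e,v)]$.

\begin{definition}[Rank of an information function]\label{def:rank}
The \textbf{rank} of $\Phi$ is
\[
k=\min\bigl\{\rank H:\ H\in\partial\Phi(M)\text{ and }H\psi(x)=0\text{ for some }M\in\PD,\ x\in\R^d\bigr\},
\]
with $k=\infty$ if there is no such $H$. Thus $k\in\{1,\dots,d,\infty\}$. We write $\beta=k/(k+2)$, with $\beta=1$ when $k=\infty$.
\end{definition}

\begin{example}[$A$- and $D$-optimality]
The functions $1/\tr M^{-1}$ and $(\det M)^{1/p}$ are smooth with positive definite gradients, so $k=\infty$.
\end{example}

\begin{example}[Subsystems and $c$-optimality]
Let $K\in\R^{p\times j}$ have rank $j<p$. The $D$-criterion for $K^\top\theta$ is the smooth information function $\det(K^\top M^{-1}K)^{-1/j}$. Its gradient is a positive multiple of $M^{-1}K(K^\top M^{-1}K)^{-1}K^\top M^{-1}$, which has rank $j$. Choose $y$ and $x$ with $K^\top y=0$ and $y^\top\psi(x)>0$, and then $M\in\PD$ with $My=\psi(x)$. The gradient at $M$ annihilates $\psi(x)$, so $k=j$. The case $j=1$ is $c$-optimality.
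\end{example}

\begin{example}[$E$-optimality]
For $\Phi=\lambda_{\min}$, the set $\partial\Phi(I)$ contains $qq^\top$ for every unit vector $q$. Hence $k=1$.
\end{example}

\begin{example}[Trace regularization]\label{ex:reg}
For any $\Phi$ and $t>0$, every supergradient of $\Phi+t\tr$ is at least $tI$. This criterion has $k=\infty$, whether or not it is differentiable.
\end{example}

\section{Stability of the optimal propensity score}\label{sec:stability}

This section is deterministic. We first bound from below the loss in the criterion from using a suboptimal propensity.

\begin{proposition}[Growth around the optimum]\label{prop:growth}
Let Assumption~\ref{as:problem} hold and let $\Phi$ be an information function. The maximizer $e^*$ in~\eqref{eq:estar} exists and is unique $P$-almost everywhere. There is $H\in\partial\Phi(M(e^*;v))$ such that for all $e\in\cf$,
\begin{align}
\ip H{M(e^*;v)-M(e;v)}&\geq c\,P[w_H(e-e^*)^2],\quad\text{and}\label{eq:wgrowth}\\
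\Phi(M(e^*;v))-\Phi(M(e;v))&\geq c\,\|e-e^*\|_2^{2/\beta}.\label{eq:growth}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:growth}.
\end{proof}

Changing $v$ by $\alpha$ changes the objective by $O(\alpha)$. So~\eqref{eq:growth} shows that $e^*$ moves by $O(\alpha^{\beta/2})$, which is $O(\alpha^{1/6})$ for $E$- and $c$-optimality. The next result improves this to $O(\alpha^{1/4})$ and $O(\alpha^{1/3})$, respectively.

\begin{theorem}[Stability]\label{thm:stability}
Let Assumption~\ref{as:problem} hold for both $v$ and $v'$, and let $\Delta=e^*(v')-e^*(v)$.
\begin{enumerate}
\item For every information function,
\begin{equation}\label{eq:quarter}
\|\Delta\|_2^4\leq C\,\|\Delta\|_\infty^2\,\|v-v'\|_2.
\end{equation}
In particular, $\|\Delta\|_2\leq C\|v-v'\|_2^{1/4}$.
\item For every smooth information function, $\|\Delta\|_2\leq C\|v-v'\|_2^{\beta}$.
\end{enumerate}
\end{theorem}
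\begin{proof}
See Appendix~\ref{pf:stability}.
\end{proof}

The difficulty in part 1 is that the supergradients $H$ and $H'$ for the two problems can be far apart even when $v$ and $v'$ are close. This contributes an error of order $\|H-H'\|\,\|v-v'\|_2$. But when $H$ and $H'$ are far apart, the weights $w_H$ and $w_{H'}$ cannot both be small on a large set. We show that this supplies extra curvature proportional to $\|H-H'\|$, and the two factors cancel. Remark~\ref{rem:sharp} and Theorem~\ref{thm:natural} show that the exponents $\beta$ and $1/4$ are attained.

\section{Minimax learning of the optimal propensity score}\label{sec:minimax}

\subsection{Convergence of the plug-in and debiased rules}

Let $P_N$ be the empirical distribution of the second batch covariates, and let $\cf_N=\{e\in\ce:m_L\leq P_Ne\leq m_H\}$. We consider two estimates of~\eqref{eq:M}. The plug-in estimate is
\[
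\hat M_\plug(e)=P_N\bigl[g(\bar e,\hat v)\psi\psi^\top\bigr].
\]
The debiased estimate is an average $\mathbb P'$ over the second half of batch 1:
\[
\hat M_\db(e)=\mathbb P'\Bigl[\Bigl\{g(\bar e,\hat v)+\sum_{z=0}^1\frac{\partial g}{\partial v_z}(\bar e,\hat v)R_z\Bigr\}\psi\psi^\top\Bigr],
\]
where
\[
R_z=\frac{\ind(Z=z)}{ze_1(X)+(1-z)(1-e_1(X))}\bigl\{(Y-\hat m_z(X))^2-\hat v_z(X)\bigr\}.
\]
Set $\Phi=0$ outside $\PD$. Let $\hat e_\plug$ and $\hat e_\db$ maximize $\Phi(\hat M_\plug(e))$ and $\Phi(\hat M_\db(e))$ over $\cf_N$ to within $N^{-1/2}$. If $\cf_N$ is empty, they are arbitrary members of $\ce$. The plug-in rule is the design step that Algorithm 1 of \citet{liowen2023} carries out within each fold.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumptions~\ref{as:problem} and~\ref{as:learn} hold at sample size $N$, and let $\Phi$ be an information function.
\begin{enumerate}
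\item The debiased rule satisfies
\[
\E\|\hat e_\db-e^*\|_2\leq CN^{-\beta/4}\quad\text{and}\quad
\E\bigl[\Phi(M(e^*;v))-\Phi(M(\hat e_\db;v))\bigr]_+\leq CN^{-1/2}.
\]
\item The plug-in rule satisfies $\E\|\hat e_\plug-e^*(\hat v)\|_2\leq CN^{-\beta/4}$ and $\E\|\hat e_\plug-e^*\|_2\leq CN^{-1/16}$. If $\Phi$ is smooth, then $\E\|\hat e_\plug-e^*\|_2\leq CN^{-\beta/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:upper}.
\end{proof}

\subsection{A matching lower bound}

In our lower bounds, a \emph{rule} is any possibly randomized map from the complete data $(X_i,Y_i(0),Y_i(1))_{i\leq N}$ to a propensity score, and it may depend on the model. Anything computed from an adaptive experiment on these $N$ subjects is a rule.

\begin{theorem}[Lower bound for every information function]\label{thm:lower}
Fix $d$, $\kappa$ and an information function $\Phi$. There are constants $C_0$ and $c>0$ for which the following hold.
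\begin{enumerate}
\item For every sufficiently large $N$ there is a regular model in which every rule $\hat e$ has
\[
\Pr\bigl(\|\hat e-e^*\|_2\geq cN^{-\beta/4}\bigr)\geq1/4
\]
under some distribution in the model.
\item For every positive sequence $\delta_N\to0$ there is one regular model, not depending on $N$, with the following property. For every sequence of rules $\hat e_N$, the model contains a fixed distribution under which $\|\hat e_N-e^*\|_2$ is not $O_p(\delta_NN^{-\beta/4})$. The same holds for the empirical RMS norm on any fixed fraction of the subjects, chosen independently of the data.
\end{enumerate}
In these models $P$ is known, the outcomes are conditionally Gaussian with mean zero, $e_1=1/2$, and $(m_L,m_H)=(0,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case minimax rate over regular models is $N^{-\beta/4}=N^{-k/(4k+8)}$. The rate $N^{-1/4}$ is therefore attainable in all regular models if and only if $k=\infty$. Example~\ref{ex:reg} shows that differentiability is not needed for this.

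The $O_p$ statements of \citet{liowen2023} are made at a fixed distribution, and part 2 answers their question in that form. When $k<\infty$, take $\delta_N=N^{-(1-\beta)/4}$. Then for every design procedure there is a fixed distribution under which the experiment is not a convergent split batch adaptive experiment (their Definition 4.1) with limit $e^*$.

The construction works as follows. The variance functions encode a codeword of length of order $\sqrt N$, through perturbations of size $N^{-1/4}$. The data cannot identify the codeword, but using the propensity that belongs to a wrong one costs order $N^{-1/2}$ in the criterion. The class $\ce$ ties each codeword to a sign, which sets the propensity on a region of probability $\epsilon$ where $w_H\leq C\epsilon^{2/k}$. This region affects the criterion by only $O(\epsilon^{1+2/k})$. Hence the codeword dictates the sign for $\epsilon$ up to order $N^{-\beta/2}$. With suitably chosen signs no rule can guess the right one reliably, and a wrong guess gives an RMS error of order $\sqrt\epsilon$.

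\begin{remark}\label{rem:sharp}
In the model of part 1, two codewords with opposite signs have variance functions within $CN^{-1/4}$ of each other and optimal propensities at least $cN^{-\beta/4}$ apart. So the exponent $\beta$ in Theorem~\ref{thm:stability} is sharp for each smooth $\Phi$.
\end{remark}

\section{$E$-optimality with monotone and smooth propensity scores}\label{sec:natural}

We now fix one simple design problem. Let $\Phi=\lambda_{\min}$ and $d=1$, and let $X$ be uniform on $[-\sqrt3,\sqrt3]$, so that it has mean $0$ and variance $1$. Take $e_1=1/2$ and $m_L=m_H=1/2$. Given $X$, the potential outcomes are independent centered Gaussians with variances
\begin{equation}\label{eq:param}
v_1(x)=\frac{\pi^2}{h(x)},\qquad v_0(x)=\frac{(1-\pi)^2}{h(x)},\qquad h(x)=1+h_1x+h_2(x^2-1).
\end{equation}
The only unknowns are $(\pi,h_1,h_2)\in[1/4,3/4]\times[-1/8,1/8]^2$. On this set $1/2\leq h\leq3/2$.

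Let $\ce_0$ be the class of nondecreasing propensities. For $s>0$, let $\ce_s$ be the class of propensities whose derivative of order $\lceil s\rceil-1$ is H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $1$. The classes $\ce_0$ and $\ce_1$ are Examples 5.1 and 5.2 of \citet{liowen2023}, and $\ce_1$ is the class in their one-dimensional simulations.

\begin{theorem}[Minimax rates in a three-parameter model]\label{thm:natural}
In the problem above, let $\ce=\ce_s$ for some $s\geq0$.
\begin{enumerate}
\item For every sufficiently small $\alpha>0$ there are $v$ and $v'$ of the form~\eqref{eq:param} with
\[
\|v-v'\|_\infty\leq\alpha\quad\text{and}\quad\|e^*(v)-e^*(v')\|_2\geq c\,\alpha^{(2s+1)/(4s+4)}.
\]
\item For all sufficiently large $N$,
\[
cN^{-(2s+1)/(8s+8)}\leq\inf_{\hat e}\ \sup_{\pi,h_1,h_2}\E\|\hat e-e^*\|_2\leq CN^{-(2s+1)/(8s+8)}.
\]
The infimum is over all rules. The upper bound is attained using only the observed data from batch 1 and the known $P$.
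\end{enumerate}
Both statements hold with $s=0$ when $\ce$ is the class of all propensities.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:natural}.
\end{proof}

The rate is slower than $N^{-1/4}$ for every finite $s$. The hard instances are nearly homoskedastic. In them the Neyman allocation $\pi$ slightly exceeds the budget, and the optimal design concentrates the shortfall where $w_H$ is smallest. The two eigenvalues of the information matrix are almost tied. A very small change in $h$ therefore rotates the bottom eigenvector enough to redistribute the shortfall.

The same instances show that debiasing is a real improvement for $E$-optimality.

\begin{corollary}[The plug-in rule is not minimax]\label{cor:plugin}
In the problem above with $\ce=\ce_0$, for every sufficiently large $N$ there are a variance function $v$ of the form~\eqref{eq:param} and an estimate $\hat v$ with $\|\hat v-v\|_\infty\leq N^{-1/4}$ such that, with $\hat m=0$,
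\[
\E\|\hat e_\plug-e^*\|_2\geq cN^{-1/16}\quad\text{while}\quad\E\|\hat e_\db-e^*\|_2\leq CN^{-1/12}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:plugin}.
\end{proof}

\section{Discussion}

Under our assumptions, one integer determines the worst-case rate for learning an optimal propensity. The $N^{-1/4}$ guarantee of \citet{liowen2023} cannot be improved for $A$- or $D$-optimality, and it cannot be extended to any criterion of finite rank.

Our lower bounds do not say that a nearly optimal precision is out of reach. By Theorem~\ref{thm:upper}, the debiased rule loses only $O(N^{-1/2})$ in every criterion. What fails is fast convergence to the optimal design, which is the hypothesis of Li and Owen's central limit theorem. An investigator who needs the rate $N^{-1/4}$ can apply the debiased rule to $\Phi+t\tr$ for a small fixed $t$. The new target loses at most $Ct$ in $\Phi$. One drawback is that the debiased objective need not be concave, and we have not studied how to maximize it efficiently.

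Two questions remain. We have not determined the rate for $c$-optimality over the particular classes of Section~\ref{sec:natural}. We have also considered only two batches. With more, the error in one learned propensity perturbs the next design problem, and it would be useful to know whether the loss in rate compounds.

\appendix
\section{Technical lemmas}

Under Assumption~\ref{as:problem}, every mixture propensity lies in $[\gamma,1-\gamma]$ for $\gamma=(1-\kappa)/C_0$. On $[\gamma,1-\gamma]\times[1/C_0,C_0]^2$, the function $g$ is bounded away from zero and has bounded derivatives of each order. Direct differentiation gives
\begin{equation}\label{eq:gder}
\frac{\partial g}{\partial a}=g^2\Bigl(\frac{v_1}{a^2}-\frac{v_0}{(1-a)^2}\Bigr),\qquad
\frac{\partial^2g}{\partial a^2}=-\frac{2v_0v_1}{\{v_0a+v_1(1-a)\}^3}\leq-c.
\end{equation}

\subsection{Weighted norms}

\begin{lemma}\label{lem:det}
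Let Assumption~\ref{as:problem}(a) hold. Let $H,H'\succeq0$ have trace $1$, and let $\Delta$ be a function with $r=\|\Delta\|_2>0$ and $b=\|\Delta\|_\infty<\infty$. Then
\[
P[w_H\Delta^2]\geq c\,\frac{r^6}{b^4}\quad\text{and}\quad
P[(w_H+w_{H'})\Delta^2]\geq c\,\frac{r^4}{b^2}\,\|H-H'\|.
\]
\end{lemma}
\begin{proof}
The distribution $\mathrm{d}Q=r^{-2}\Delta^2\,\mathrm{d}P$ has density at most $C_0b^2/r^2$. Let $\bar x$ and $\Sigma$ be its mean and its nonsingular covariance. By Markov's inequality, $Q$ gives mass at least $1/2$ to the ellipsoid $\{(x-\bar x)^\top\Sigma^{-1}(x-\bar x)\leq2d\}$, whose volume is $C\sqrt{\det\Sigma}$. Hence $\det\Sigma\geq cr^4/b^4$.

The matrix $G=Q[\psi\psi^\top]$ has determinant $\det\Sigma$, and its eigenvalues $\lambda_1\leq\dots\leq\lambda_p$ are at most $1+C_0^2$. Therefore
\[
\lambda_1\geq cr^4/b^4\quad\text{and}\quad\lambda_1\lambda_2\geq cr^4/b^4.
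\]
Since $P[w_H\Delta^2]=r^2\ip HG\geq r^2\lambda_1$, the first claim follows.

Let $q$ be a unit eigenvector for $\lambda_1$, and let $t=1-q^\top Hq$. Because $\|H\|\leq1$, we have $\|H-qq^\top\|^2=\|H\|^2-2q^\top Hq+1\leq2t$. Also $G\succeq\lambda_2(I-qq^\top)$. Thus
\[
\ip HG\geq\max(\lambda_1,\lambda_2t)\geq\sqrt{\lambda_1\lambda_2t}\geq c\,\frac{r^2}{b^2}\,\|H-qq^\top\|.
\]
The same bound holds for $H'$ with the same $q$. Add the two bounds and use the triangle inequality.
\end{proof}

Taking $\Delta=1$ shows that $P[\psi\psi^\top]\succeq cI$. Hence all the matrices $M(e;v)$ lie in a set $\ck=\{M:L^{-1}I\preceq M\preceq LI\}$ with $L\leq C$. Let $\ck'$ be the same set with $2L$ in place of $L$, and let $\ch=\bigcup_{M\in\ck'}\partial\Phi(M)$. By~\eqref{eq:super}, every $H\in\ch$ has $\Phi(I)\leq\tr H\leq4L^2\Phi(I)$. It follows that $\Phi$ is Lipschitz on $\ck'$. The conditions in~\eqref{eq:super} are preserved under limits, so $\ch$ is compact.

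\begin{lemma}\label{lem:rank}
Under Assumption~\ref{as:problem}(a), $P[w_H\Delta^2]\geq c\|\Delta\|_2^{2/\beta}$ for all $H\in\ch$ and all $\Delta$ with $|\Delta|\leq1$.
\end{lemma}
\begin{proof}
Let $a(H)=\min_{\|x\|\leq C_0}w_H(x)$. Note that $w_H(x)=0$ if and only if $H\psi(x)=0$. If $k=\infty$, then $a$ is positive and continuous on $\ch$. So $a\geq c$, which proves the claim.

Let $k<\infty$, and let $\lambda_{(k)}(H)$ be the $k$th largest eigenvalue of $H$. By Definition~\ref{def:rank}, $a(H)=0$ implies $\lambda_{(k)}(H)>0$. By compactness, $\max\{a(H),\lambda_{(k)}(H)\}\geq c_*>0$ on $\ch$. We claim that
\begin{equation}\label{eq:smallball}
P(w_H\leq t^2)\leq C_1t^k\quad\text{for all }t>0.
\end{equation}
For $t^2\geq c_*$ this holds once $C_1$ is large. For $t^2<c_*$, the set $B=\{x:\|x\|\leq C_0,\ w_H(x)\leq t^2\}$ is empty unless $\lambda_{(k)}(H)\geq c_*$. In that case consider the injective map $(u,x)\mapsto u\psi(x)$ on $[1,2]\times B$, which has Jacobian $u^d\geq1$. Its image lies in $\{y:\|y\|\leq C,\ y^\top Hy\leq4t^2\}$. In an eigenbasis of $H$, $k$ coordinates of such a $y$ are at most $2t/\sqrt{c_*}$ in absolute value. So $B$ has volume at most $Ct^k$, which proves~\eqref{eq:smallball}.

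Now $P[w_H\Delta^2]\geq t^2(\|\Delta\|_2^2-C_1t^k)$. Take $t^k=\|\Delta\|_2^2/(2C_1)$ and note that $2+4/k=2/\beta$.
\end{proof}

\subsection{Empirical processes}

\begin{lemma}\label{lem:ep}
Let Assumption~\ref{as:learn}(a) hold. Let $W_1,\dots,W_n$ be i.i.d.\ vectors, with $W_i$ containing $X_i$. Suppose that $|f(a,W)|\leq F(W)$ and $|f(a,W)-f(a',W)|\leq F(W)|a-a'|$ for all $a,a'\in[0,1]$, where $F>0$ and $\E F^2\leq C$. Then
\[
\E\sup_{e\in\ce}\Bigl|\frac1n\sum_{i=1}^nf(e(X_i),W_i)-\E f(e(X),W)\Bigr|\leq Cn^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $F_n^2=n^{-1}\sum_iF(W_i)^2$, and let $Q$ put mass proportional to $F(W_i)^2$ on $X_i$. The empirical $L^2$ distance between the functions indexed by $e$ and $e'$ is at most $F_n\|e-e'\|_{L^2(Q)}$. Symmetrization and Dudley's entropy bound \citep[Lemma 2.3.1 and Corollary 2.2.8]{vdvw1996} bound the left side by
\[
Cn^{-1/2}\,\E\Bigl[F_n\Bigl(1+\int_0^1\sqrt{\log\mathcal N(t,\ce,L^2(Q))}\,\mathrm{d}t\Bigr)\Bigr]\leq Cn^{-1/2}.\qedhere
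\]
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:growth}: growth around the optimum}\label{pf:growth}

Write $M(e)=M(e;v)$. By~\eqref{eq:gder}, $M(e)$ is concave in the semidefinite order and Lipschitz in $e\in L^2(P)$. So $\Phi(M(e))$ is concave and continuous, and it attains its maximum on the closed, bounded and convex set $\cf$. Let $e^*$ be a maximizer and let $M^*=M(e^*)$.

Consider the following sets of symmetric matrices:
\[
\mathcal A=\{A:A\preceq M(e)\text{ for some }e\in\cf\},\qquad\mathcal B=\{B\in\PD:\Phi(B)>\Phi(M^*)\}.
\]
They are nonempty, convex and disjoint. Hence some $H\neq0$ satisfies $\ip HA\leq\ip HB$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Subtracting a positive semidefinite matrix does not leave $\mathcal A$, so $H\succeq0$. Scale $H$ so that $\ip H{M^*}=\Phi(M^*)$.

For any $B\in\PD$ and $t>\Phi(M^*)/\Phi(B)$ we have $tB\in\mathcal B$, so $t\ip HB\geq\Phi(M^*)$. Letting $t$ decrease gives $\ip HB\geq\Phi(B)$. Thus $H\in\partial\Phi(M^*)$. Since $M^*$ is in the closure of $\mathcal B$, the propensity $e^*$ also maximizes $J(e)=\ip H{M(e)}$ over $\cf$. By~\eqref{eq:gder},
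\[
J(e^*)\geq J\Bigl(\frac{e+e^*}2\Bigr)\geq\frac{J(e)+J(e^*)}2+c\,P[w_H(e-e^*)^2],
\]
which gives~\eqref{eq:wgrowth}. Finally, $\Phi(M^*)-\Phi(M(e))\geq J(e^*)-J(e)$ by~\eqref{eq:super}. Lemma~\ref{lem:rank} then gives~\eqref{eq:growth}, and uniqueness follows. \qed

\subsection{Proof of Theorem~\ref{thm:stability}: stability}\label{pf:stability}

Let $e=e^*(v)$, $e'=e^*(v')$, $M=M(e;v)$, $M'=M(e';v')$ and $\alpha=\|v-v'\|_2$. Let $r=\|\Delta\|_2$ and $b=\|\Delta\|_\infty$. We may assume $r>0$. Take $H$ and $H'$ from Proposition~\ref{prop:growth}, and define
\[
\Gamma=P[(w_H+w_{H'})\Delta^2]\quad\text{and}\quad D(f)=M(f;v)-M(f;v').
\]
Adding~\eqref{eq:wgrowth} for the two problems gives
\begin{align*}
c\,\Gamma&\leq\ip H{M-M'-D(e')}+\ip{H'}{M'-M+D(e)}\\
&=\ip{H-H'}{M-M'}+\ip{H'-H}{D(e)}+\ip H{D(e)-D(e')}.
\end{align*}
We have $\|D(f)\|\leq C\alpha$ for every propensity $f$. The mixed derivatives of $g$ and the weight $w_H$ are bounded, so
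\[
|\ip H{D(e)-D(e')}|\leq C\,P\bigl[w_H|\Delta|\,\|v-v'\|\bigr]\leq C\alpha\sqrt\Gamma.
\]
Therefore
\begin{equation}\label{eq:basic}
c\,\Gamma\leq\ip{H-H'}{M-M'}+C\alpha\bigl(\|H-H'\|+\sqrt\Gamma\bigr).
\end{equation}
Since~\eqref{eq:wgrowth} is linear in $H$, the same derivation applies when $H$ and $H'$ are each rescaled to have trace $1$.

\medskip\noindent\emph{Part 1.}
The two objectives differ uniformly by at most $C\alpha$, so their maxima do too. Hence $t=\Phi(M')/\Phi(M)$ satisfies $|t-1|\leq C\alpha$ and $c\leq t\leq C$. Now $M(f;tv')=M(f;v')/t$. By homogeneity, replacing $v'$ by $tv'$ leaves $e'$ unchanged. It enlarges $\alpha$ and $C_0$ by at most a constant factor. So we may assume $\Phi(M)=\Phi(M')$.

Then~\eqref{eq:super} gives $\ip H{M-M'}\leq0$ and $\ip{H'}{M'-M}\leq0$ separately. Both inequalities survive rescaling $H$ and $H'$ to trace $1$, and we do so. The first term on the right of~\eqref{eq:basic} is nonpositive, so
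\[
\Gamma\leq C\alpha\max\bigl(\|H-H'\|,\sqrt\Gamma\bigr).
\]
Here $\Gamma>0$ by Lemma~\ref{lem:det}. If the maximum is $\|H-H'\|$, the second bound of that lemma gives $r^4/b^2\leq C\alpha$. Otherwise $\sqrt\Gamma\leq C\alpha$, and the first bound gives $r^3/b^2\leq C\alpha$. Since $r\leq b\leq1$, both claims of part 1 follow in either case.

\medskip\noindent\emph{Part 2.}
Now $H=\nabla\Phi(M)$ and $H'=\nabla\Phi(M')$, without rescaling. Let $L'\geq1$ be a Lipschitz constant for $\nabla\Phi$ on $\ck'$. Since $\ch$ is bounded, there is a constant $t\in(0,1/L']$ such that $A=M'+t(H'-H)$ lies in $\ck'$. The function $F(\cdot)=\Phi(\cdot)-\ip H{\cdot}$ is nonpositive and has gradient $H'-H$ at $M'$. Hence
\[
0\geq F(A)\geq F(M')+\frac t2\|H-H'\|^2=\ip{H'-H}{M'}+\frac t2\|H-H'\|^2.
\]
Also $\ip{H-H'}M\leq0$ by~\eqref{eq:super}. Adding gives $\ip{H-H'}{M-M'}\leq-(t/2)\|H-H'\|^2$. Then~\eqref{eq:basic} yields
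\[
\Gamma+\|H-H'\|^2\leq C\alpha\bigl(\|H-H'\|+\sqrt\Gamma\bigr),
\]
so $\Gamma\leq C\alpha^2$. By Lemma~\ref{lem:rank}, $r\leq C\alpha^\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}: upper bounds}\label{pf:upper}

\emph{Step 1: a deterministic bound.}
Let $\tilde v$ be any function with values in $[1/C_0,C_0]^2$. Let $\hat M$ be either estimate, let $\hat e$ be the corresponding rule, and define
\[
\zeta=\sup_{e\in\ce}\|\hat M(e)-M(e;\tilde v)\|+\sup_{e\in\ce}|P_Ne-Pe|+N^{-1/2}.
\]
We claim that
\begin{equation}\label{eq:zeta}
\Phi(M(e^*(\tilde v);\tilde v))-\Phi(M(\hat e;\tilde v))\leq C\zeta\quad\text{and}\quad\|\hat e-e^*(\tilde v)\|_2\leq C\zeta^{\beta/2}.
\end{equation}
Both left sides are bounded. So we may assume that $\zeta\leq1/(2C_0)$ and that $\zeta$ is small enough to put every $\hat M(e)$ in $\ck'$.

We correct the budgets as in \citet{liowen2023}. If $e\in\ce$ has $m_L-\zeta\leq Pe<m_L$, then $(1-t)e+te_L\in\cf$ for
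\[
t=\frac{m_L-Pe}{Pe_L-Pe}\leq C_0\zeta.
\]
A violation of the upper constraint is corrected with $e_H$. The same argument works for $P_N$ and $\cf_N$, with $t\leq2C_0\zeta$. Thus some $e^\circ\in\cf_N$ is uniformly within $C\zeta$ of $e^*(\tilde v)$, and some $e^\dagger\in\cf$ is uniformly within $C\zeta$ of $\hat e$. Because $\Phi$ is Lipschitz on $\ck'$,
\[
\Phi(M(\hat e;\tilde v))\geq\Phi(\hat M(\hat e))-C\zeta\geq\Phi(\hat M(e^\circ))-C\zeta\geq\Phi(M(e^*(\tilde v);\tilde v))-C\zeta.
\]
This is the first claim in~\eqref{eq:zeta}. It also holds with $e^\dagger$ in place of $\hat e$. Applying~\eqref{eq:growth} to $e^\dagger$ gives the second claim.

By Lemma~\ref{lem:ep}, $\E\sup_e|P_Ne-Pe|\leq CN^{-1/2}$. It remains to bound the first term of $\zeta$ for each rule.

\medskip\noindent\emph{Step 2: the debiased rule.}
Take $\tilde v=v$ and condition on $(\hat m,\hat v)$. Then
\[
\E[R_z\mid X]=v_z(X)-\hat v_z(X)+(m_z(X)-\hat m_z(X))^2.
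\]
Expand $g$ to second order in its variance arguments. Uniformly in $e$, the conditional mean of $\hat M_\db(e)$ is within $C(\|\hat v-v\|_2^2+\|\hat m-m\|_2^2)$ of $M(e;v)$. Lemma~\ref{lem:ep} applies to each entry of $\hat M_\db(e)$ with $F=C(1+|R_0|+|R_1|)$, and $\E F^2\leq C$ by Assumption~\ref{as:learn}(b). With Assumption~\ref{as:learn}(c), this gives $\E\zeta\leq CN^{-1/2}$. Part 1 follows from~\eqref{eq:zeta} and Jensen's inequality.

\medskip\noindent\emph{Step 3: the plug-in rule.}
Take $\tilde v=\hat v$, which is independent of the second batch covariates. Lemma~\ref{lem:ep} with constant $F$ gives $\E\zeta\leq CN^{-1/2}$, so $\E\|\hat e_\plug-e^*(\hat v)\|_2\leq CN^{-\beta/4}$. By Theorem~\ref{thm:stability} and Jensen's inequality, $\E\|e^*(\hat v)-e^*(v)\|_2$ is at most $CN^{-1/16}$ in general and at most $CN^{-\beta/4}$ for smooth $\Phi$. Since $\beta/4\geq1/12$, part 2 follows. \qed

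\subsection{Proof of Theorem~\ref{thm:lower}: lower bound}\label{pf:lower}

We give one construction with a finite or infinite number of blocks. One block proves part 1 and infinitely many prove part 2. When $k=\infty$, read $2/k$ as $0$.

\medskip\noindent\emph{Step 1: the covariate distribution.}
If $k<\infty$, choose $M_0\in\PD$, a matrix $H\in\partial\Phi(M_0)$ of rank $k$, and $x_0$ with $H\psi(x_0)=0$. If $k=\infty$, take $M_0=I$, any $H\in\partial\Phi(I)$, and $x_0=0$. Rescaling $M_0$ does not change $\partial\Phi(M_0)$, so assume $(M_0)_{11}=1$.

Let $P'$ be uniform on the unit ball around $x_0$. For small $t_0>0$, the matrix $(M_0-t_0P'[\psi\psi^\top])/(1-t_0)$ is positive definite with first entry $1$. It therefore equals $P''[\psi\psi^\top]$ for the uniform distribution $P''$ on some ellipsoid. Set $P=t_0P'+(1-t_0)P''$. This distribution has bounded support and bounded density, and
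\begin{equation}\label{eq:M0}
P[\psi\psi^\top]=M_0.
\end{equation}

Write $w=w_H$. There is a function $U$ such that $U(X)$ is uniform on $[0,1]$ and, almost surely,
\begin{equation}\label{eq:U}
w\leq CU^{2/k},\qquad\text{and}\qquad w\geq c\ \text{ on }\{U>1/2\}.
\end{equation}
Indeed, if $w$ is constant, then it is positive and $k=\infty$. We can then take the probability integral transform of the first covariate. Otherwise $w$ is a nonconstant polynomial, so $w(X)$ has a continuous distribution function $F$ with $F(0)=0$. Take $U=F(w)$. The second bound in~\eqref{eq:U} follows, and for $k=\infty$ the first says only that $w$ is bounded. For $k<\infty$ we have $w(x)=(x-x_0)^\top H_{22}(x-x_0)$, where $H_{22}$ is the lower right $d\times d$ block of $H$ and has rank at most $k$. The component $P'$ then gives $F(t)\geq ct^{k/2}$ for $t\leq1$. Since $w$ is bounded on the support of $P$, the first bound follows.

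\medskip\noindent\emph{Step 2: the propensity class.}
Block $j$ has a height $a_j>0$ and a sample size $n_j$, subject to
\begin{equation}\label{eq:blocks}
\sum_ja_j\leq\frac18,\qquad n_{j+1}\geq64n_j,\qquad D_j:=\lfloor a_j^2\sqrt{n_j}\rfloor\geq32.
\end{equation}
For constants $c_1,c_2\in(0,1/8]$ chosen below, let
\[
\eta_j=c_1n_j^{-1/4},\qquad\epsilon_j=c_2n_j^{-\beta/2},\qquad S_j=\{\epsilon_j<U\leq2\epsilon_j\}.
\]
Since $\beta\geq1/3$, we have $\epsilon_{j+1}\leq\epsilon_j/2$. So the $S_j$ are disjoint subsets of $\{U\leq1/2\}$, and $P(S_j)=\epsilon_j$. Inside $\{U>1/2\}$ choose disjoint \emph{cells} $I_{ji}$, $1\leq i\leq D_j$, with $P(I_{ji})=n_j^{-1/2}$. They fit because $\sum_ja_j^2<1/2$.

Let $\Omega_j\subset\{-1,1\}^{D_j}$ be a maximal set with pairwise Hamming distances at least $D_j/4$. By Hoeffding's inequality, a Hamming ball of radius $D_j/4$ covers at most a fraction $\exp(-D_j/8)$ of the cube. Hence $|\Omega_j|\geq\exp(D_j/8)$. Given signs $\sigma_j:\Omega_j\to\{-1,1\}$, to be chosen in Step 4, define
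\[
f_{j,\nu}=\eta_j\sum_{i=1}^{D_j}\nu_i\ind_{I_{ji}}+a_j\sigma_j(\nu)\ind_{S_j},\qquad\nu\in\Omega_j,
\]
and
\[
\ce=\Bigl\{\frac12+\sum_jf_j:\ f_j\in\operatorname{conv}\{f_{j,\nu}:\nu\in\Omega_j\}\Bigr\}.
\]
This class is convex and compact in the uniform norm, and its members take values in $[3/8,5/8]$. So Assumption~\ref{as:problem}(c) holds with $(m_L,m_H)=(0,1)$ and $C_0\geq3$.

The covering number of $\ce$ at radius $t$ in the uniform norm is at most $\prod_j\lceil\eta_j/t\rceil^{D_j}\lceil a_j/t\rceil$. Also $\int_0^\infty\sqrt{\log\lceil a/t\rceil}\,\mathrm{d}t=Ca$ for every $a>0$. By subadditivity of the square root, the entropy integral is at most
\[
C\sum_j\bigl(\eta_j\sqrt{D_j}+a_j\bigr)\leq C\sum_ja_j\leq C.
\]
This verifies Assumption~\ref{as:learn}(a).

\medskip\noindent\emph{Step 3: the outcome distributions.}
Let $e_1=1/2$. For $\omega=(\omega_j)\in\prod_j\Omega_j$, put
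\[
e_\omega=\frac12+\sum_jf_{j,\omega_j}\quad\text{and}\quad u=\bar e_\omega-\frac12=\kappa\sum_jf_{j,\omega_j}.
\]
Then $|u|\leq1/8$. Given $X$, let the potential outcomes be independent centered Gaussians with variances $v^\omega$, where
\begin{equation}\label{eq:vomega}
\begin{aligned}
v_1^\omega&=(\tfrac12+u)(\tfrac12+2u),\quad v_0^\omega=(\tfrac12-u)(\tfrac12-2u)&&\text{on the cells,}\\
v_1^\omega&=v_0^\omega=\tfrac14-u^2&&\text{elsewhere.}
\end{aligned}
\end{equation}
These variances lie in $[3/32,15/32]$. Off the cells, $u^2$ depends on neither $\omega$ nor the signs. In particular, the law of the complete data does not depend on the signs.

For Assumption~\ref{as:learn}(c), take $\hat m=0$ and let $n\geq cN$ be the size of the first half of batch 1. Off the cells, $v^\omega$ is known. On the cells of a block with $n_j>n$, use $\hat v_z=1/4$, whose error is at most $C\eta_j\leq Cn^{-1/4}$. On a cell $I$ of a block with $n_j\leq n$, use
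\[
\frac{2\sqrt{n_j}}n\sum_{i=1}^n\ind(X_i\in I,\ Z_i=z)\,Y_i^2,
\]
truncated to $[3/32,15/32]$. Before truncation this is unbiased, with variance at most $C\sqrt{n_j}/n\leq Cn^{-1/2}$. Hence $\E\|\hat v-v^\omega\|_2^2\leq CN^{-1/2}$. We have a regular model, and its constant $C_0$ does not depend on the choices in~\eqref{eq:blocks}.

\medskip\noindent\emph{Step 4: the signs cannot be learned.}
Fix $j$ and the other coordinates of $\omega$, and consider complete data on $n_j$ subjects. Let $\E_0$ refer to the law in which both variances are reset to $1/4$ on the cells of block $j$. Let $L_\nu$ be the likelihood ratio of $\omega_j=\nu$ against this law. It involves only the observations in those cells. So the joint law of $(L_\nu)_{\nu\in\Omega_j}$ under $\E_0$ does not depend on the other coordinates of $\omega$.

For $|t|<1$, the likelihood ratio of $\mathcal N(0,(1+t)/4)$ against $\mathcal N(0,1/4)$ has second moment $(1-t^2)^{-1/2}$. On the cells of block $j$, $|4v_z^\omega-1|\leq7\eta_j\leq7/8$. These cells have total probability $D_jn_j^{-1/2}$. Therefore
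\[
\E_0L_\nu^2\leq\bigl(1+C\eta_j^2D_jn_j^{-1/2}\bigr)^{n_j}\leq\exp(Cc_1^2D_j)\leq\exp(D_j/16),
\]
where we fix $c_1$ small enough for the last inequality.

Let $\bar L=|\Omega_j|^{-1}\sum_\nu\sigma_j(\nu)L_\nu$. If the signs were independent and uniform, the average of $\E_0\bar L^2$ over the signs would be
\[
|\Omega_j|^{-2}\sum_\nu\E_0L_\nu^2\leq\exp(-D_j/16)\leq\frac14.
\]
Fix signs for which $\E_0\bar L^2\leq1/4$. For any possibly randomized guess $\hat\sigma\in\{-1,1\}$,
\[
\frac1{|\Omega_j|}\sum_\nu\sigma_j(\nu)\,\E_\nu[\hat\sigma]=\E_0[\hat\sigma\bar L]\leq\frac12.
\]
Thus, when $\omega$ is drawn from the product of uniform distributions, every guess based on $n_j$ subjects satisfies
\begin{equation}\label{eq:guess}
\Pr\bigl(\hat\sigma\neq\sigma_j(\omega_j)\bigr)\geq1/4.
\end{equation}

\medskip\noindent\emph{Step 5: $e_\omega$ is the optimal propensity.}
By~\eqref{eq:vomega}, $g(\bar e_\omega,v^\omega)=1$ everywhere. So $M(e_\omega;v^\omega)=M_0$ by~\eqref{eq:M0}. By~\eqref{eq:gder},
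\[
\frac{\partial g}{\partial a}(\bar e_\omega,v^\omega)=\frac{u}{1/4-u^2}\ \text{ on the cells},\qquad
\frac{\partial g}{\partial a}(\bar e_\omega,v^\omega)=\frac{-2u}{1/4-u^2}\ \text{ elsewhere}.
\]
Consider the derivative of $J(e)=\ip H{M(e;v^\omega)}$ at $e_\omega$ in the direction $f_{j,\nu}-f_{j,\omega_j}$, where $\nu\neq\omega_j$. The mixture propensity moves in the direction $-2u$ on at least $D_j/4$ cells and possibly on $S_j$. It does not move elsewhere. By~\eqref{eq:U}, and since $D_j\geq a_j^2\sqrt{n_j}/2$ and $1+2/k=1/\beta$, the derivative is at most
\[
\kappa^2\bigl(-c\,\eta_j^2D_jn_j^{-1/2}+Ca_j^2\epsilon_j^{1+2/k}\bigr)
\leq\kappa^2a_j^2n_j^{-1/2}\bigl(-c\,c_1^2/2+Cc_2^{1/\beta}\bigr).
\]
Here $c$ and $C$ depend only on the constants in~\eqref{eq:U}. Fix $c_2$ so small that the right side is negative.

For $e\in\ce$, the difference $e-e_\omega$ is a uniformly convergent sum over $j$ of nonnegative combinations of these directions. So the derivative of $J$ toward $e$ is nonpositive, and concavity gives $J(e)\leq J(e_\omega)$. Hence
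\[
\Phi(M(e;v^\omega))\leq J(e)\leq J(e_\omega)=\ip H{M_0}=\Phi(M(e_\omega;v^\omega)).
\]
By uniqueness, $e^*(v^\omega)=e_\omega$.

\medskip\noindent\emph{Step 6: conclusion.}
Given a rule $\hat e$ at sample size $n_j$, let $\hat\sigma$ be the sign of $P[(\hat e-1/2)\ind_{S_j}]$, with ties broken arbitrarily. If $\hat\sigma\neq\sigma_j(\omega_j)$, then $|P[(\hat e-e_\omega)\ind_{S_j}]|\geq a_j\epsilon_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:err}
\|\hat e-e_\omega\|_2\geq a_j\sqrt{\epsilon_j}=\sqrt{c_2}\,a_jn_j^{-\beta/4}.
\end{equation}
For part 1, use one block with $a_1=1/8$ and $n_1=N\geq2^{22}$, and apply~\eqref{eq:guess}.

For part 2, take $a_j=2^{-j-3}$ for $j\geq1$. Let $n_j$ grow fast enough that~\eqref{eq:blocks} holds and $\delta_{n_j}\leq a_j/j$. Let $p_j(\omega)$ be the probability under $\omega$ that the guess made from $\hat e_{n_j}$ is wrong. By~\eqref{eq:guess} and the reverse Fatou lemma, $\limsup_jp_j(\omega)$ has prior mean at least $1/4$. So it is at least $1/4$ for some fixed $\omega$. For this $\omega$,~\eqref{eq:err} gives
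\[
\limsup_{j\to\infty}\ \Pr\bigl(\|\hat e_{n_j}-e^*\|_2\geq\sqrt{c_2}\,j\,\delta_{n_j}n_j^{-\beta/4}\bigr)\geq1/4,
\]
which rules out the rate $O_p(\delta_NN^{-\beta/4})$.

For the empirical norm, let $\hat P$ be the empirical covariate distribution of the chosen subjects. Define $\hat\sigma$ with $\hat P$ in place of $P$. A wrong guess then gives an empirical error of at least $a_j\hat P(S_j)^{1/2}$. Since $n_j\epsilon_j\to\infty$, we have $\hat P(S_j)/\epsilon_j\to1$ in probability, and the same argument applies. \qed

\subsection{Proof of Theorem~\ref{thm:natural}: the three-parameter model}\label{pf:natural}

Assumption~\ref{as:problem} holds for each class in the theorem, with $e_L=1$ and $e_H=0$. Substituting~\eqref{eq:param} into~\eqref{eq:M} gives $g(a,v(x))=h(x)(1-\ell(a))$, where
\[
\ell(a)=\frac{(a-\pi)^2}{\pi^2(1-a)+(1-\pi)^2a},\qquad(a-\pi)^2\leq\ell(a)\leq16(a-\pi)^2.
\]
Since $\E X^4=9/5$, we obtain $M(e;v)=S-\Lambda(e)$, with
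\[
S=\begin{pmatrix}1&h_1\\h_1&1+\frac45h_2\end{pmatrix}\quad\text{and}\quad\Lambda(e)=P[h\,\ell(\bar e)\,\psi\psi^\top]\succeq0.
\]
Let $T=(X+\sqrt3)/(2\sqrt3)$, which is uniform on $[0,1]$.

\medskip\noindent\emph{Step 1: feasible ramps.}
Let $j=\max(1,\lceil s\rceil)$. For small $\epsilon>0$, set
\[
\mu=\frac{\epsilon^{1+s}}{2(j+1)!}\quad\text{and}\quad\pi=\frac12+\kappa\mu.
\]
Describe a propensity $e$ by its shortfall $u=1/2+\mu-e$. Then $\bar e-\pi=-\kappa u$, and the budget constraint reads $Pu=\mu$. For $\rho\in[\epsilon,1]$, let $e_\rho$ be the function with shortfall
\[
u_\rho=\frac{(j+1)\mu}\rho\Bigl(1-\frac T\rho\Bigr)_+^j.
\]
We have $Pu_\rho=\mu$, $Pu_\rho^2\leq C\mu^2/\rho$ and $0\leq u_\rho\leq1/2$. The function $e_\rho$ is a nondecreasing propensity. For $s>0$, its H\"older constant is at most $(j+1)!\,\mu\rho^{-1-s}\leq1$. So $e_\rho\in\cf$.

\medskip\noindent\emph{Step 2: variance functions for which a ramp is nearly optimal.}
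Let $x_\rho=-\sqrt3(1+2\rho)$ and $y_\rho=\psi(x_\rho)/\|\psi(x_\rho)\|$. Let $q_\rho$ be a unit vector orthogonal to $y_\rho$. Then
\begin{equation}\label{eq:weight}
(q_\rho^\top\psi(X))^2=\frac{12(T+\rho)^2}{1+x_\rho^2},\qquad4\leq1+x_\rho^2\leq28.
\end{equation}
Whatever the values of $(h_1,h_2)$ in the model,
\[
y_\rho^\top\Lambda(e_\rho)y_\rho\leq C_1\mu^2/\epsilon\quad\text{and}\quad q_\rho^\top\Lambda(e_\rho)q_\rho\leq C_1\mu^2\rho,
\]
where $C_1$ does not depend on $\epsilon$ or $\rho$. The second bound uses $T+\rho\leq2\rho$ on the support of $u_\rho$.

Set $\xi=2C_1\mu^2/\epsilon$, write $y_\rho=(y_{\rho,1},y_{\rho,2})^\top$, and choose
\[
h_1=\xi\,y_{\rho,1}y_{\rho,2}\quad\text{and}\quad h_2=\tfrac54\,\xi\,(y_{\rho,2}^2-y_{\rho,1}^2).
\]
Since $\xi\leq C\epsilon$, these values are in the model for small $\epsilon$. Call the resulting variance function $v^\rho$. For it, $S=\tau I+\xi y_\rho y_\rho^\top$ with $\tau=1-\xi y_{\rho,1}^2$.

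A positive semidefinite $2\times2$ matrix is at most twice its diagonal part. Applying this to $\Lambda(e_\rho)$ in the basis $(y_\rho,q_\rho)$ gives
\[
\lambda_{\min}(M(e_\rho;v^\rho))\geq\tau-2C_1\mu^2\rho.
\]
On the other hand, $\lambda_{\min}(M(e;v^\rho))\leq\tau-q_\rho^\top\Lambda(e)q_\rho$ for every $e$. Let $u^*_\rho$ be the shortfall of $e^*(v^\rho)$. Comparing the last two bounds and using~\eqref{eq:weight} gives
\begin{equation}\label{eq:conc}
\E\bigl[(T+\rho)^2(u_\rho^*)^2\bigr]\leq C_2\mu^2\rho,
\end{equation}
with $C_2\geq1$ not depending on $\epsilon$ or $\rho$.

\medskip\noindent\emph{Step 3: two separated optima.}
Let $R=16C_2$ and $B=\{T\leq R\epsilon\}$. We compare $\rho=\epsilon$ with $\rho=R^2\epsilon$, for $\epsilon\leq R^{-2}$. By~\eqref{eq:conc} and the Cauchy--Schwarz inequality,
\begin{align*}
\bigl(P[u_\epsilon^*\ind_{B^c}]\bigr)^2&\leq C_2\mu^2\epsilon\int_{R\epsilon}^\infty t^{-2}\,\mathrm{d}t=\frac{\mu^2}{16},\quad\text{and}\\
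\bigl(P[u_{R^2\epsilon}^*\ind_B]\bigr)^2&\leq C_2\mu^2R^2\epsilon\cdot\frac{R\epsilon}{(R^2\epsilon)^2}=\frac{\mu^2}{16}.
\end{align*}
Since $Pu^*_\epsilon=\mu$, it follows that $P[(u^*_\epsilon-u^*_{R^2\epsilon})\ind_B]\geq\mu/2$. With $v=v^\epsilon$ and $v'=v^{R^2\epsilon}$,
\[
\|e^*(v)-e^*(v')\|_2\geq\frac{\mu}{2\sqrt{R\epsilon}}\geq c\,\epsilon^{s+1/2}.
\]
The two variance functions share $\pi$ and $\xi$, and $y_\rho$ is Lipschitz in $\rho$. Hence
\[
\|v-v'\|_\infty\leq C\xi\epsilon\leq C\epsilon^{2s+2}.
\]
Choosing $\epsilon$ so that the right side equals $\alpha$ proves part 1.

\medskip\noindent\emph{Step 4: the minimax lower bound.}
The Kullback--Leibler divergence between the complete data laws under $v$ and $v'$ is at most $CN\alpha^2$. Take $\alpha=cN^{-1/2}$, with $c$ small enough that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So every rule has error at least $\|e^*(v)-e^*(v')\|_2/2$ with probability at least $1/4$ under one of the two laws. This gives the lower bound in part 2.

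\medskip\noindent\emph{Step 5: the minimax upper bound.}
Let $\phi(x)=(1,x,x^2)^\top$. In this model $1/v_z=\phi^\top b_z$ for a bounded vector $b_z$. The matrix $A_z=\E[\ind(Z=z)Y^2\phi\phi^\top]$, computed under the first batch design, satisfies $A_z\succeq cI$ and $A_zb_z=P\phi/2$. Replace $A_z$ by its first batch average $\hat A_z$ and solve for $\hat b_z$, taking $\hat b_z=0$ if $\hat A_z$ is singular. Define $1/\hat v_z$ by truncating $\phi^\top\hat b_z$ to $[1/C_0,C_0]$. Then $\|\hat v_z-v_z\|_\infty\leq C\|\hat A_z-A_z\|$. This follows from smoothness of the matrix inverse when the right side is small, and from the truncation otherwise. Thus $\E\|\hat v-v\|_2\leq CN^{-1/2}$.

Take $\hat e=e^*(\hat v)$, and let $\Delta=\hat e-e^*$ and $r=\|\Delta\|_2$. We claim that
\[
\|\Delta\|_\infty\leq Cr^{2s/(2s+1)}.
\]
For $s=0$ this is trivial. For $s>0$, on any interval of length $t\leq1$ the function $\Delta$ is within $Ct^s$ of a polynomial of degree at most $\lceil s\rceil-1$. By equivalence of norms on such polynomials, $\|\Delta\|_\infty\leq C(t^{-1/2}r+t^s)$. Taking $t=r^{2/(2s+1)}$ proves the claim. Substituting it into~\eqref{eq:quarter} gives
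\[
r\leq C\|\hat v-v\|_2^{(2s+1)/(4s+4)},
\]
and Jensen's inequality gives the upper bound in part 2. For $s=0$, the only property of the class used beyond Assumption~\ref{as:problem} is that it contains the ramps. So the proof also covers the class of all propensities. \qed

\subsection{Proof of Corollary~\ref{cor:plugin}: the plug-in rule is not minimax}\label{pf:plugin}

Take $v$ and $v'$ from part 1 of Theorem~\ref{thm:natural} with $s=0$ and $\alpha=N^{-1/4}$, and set $\hat v=v'$. The monotone class satisfies Assumption~\ref{as:learn}(a), because its log covering numbers are at most $C/t$ uniformly in $Q$ \citep[Theorem 2.7.5]{vdvw1996}. So Theorem~\ref{thm:upper} applies with $\beta=1/3$. It gives the bound for $\hat e_\db$, and also
\[
\E\|\hat e_\plug-e^*(v)\|_2\geq\|e^*(v')-e^*(v)\|_2-\E\|\hat e_\plug-e^*(v')\|_2\geq cN^{-1/16}-CN^{-1/12}.
\]
For large $N$ the first term dominates. \qed

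\end{document}
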